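\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\tT}{\tilde T}
\newcommand{\eps}{\varepsilon}

\title{A Short Martingale Proof of Sharper Bounds\\ for Transductive Learning}
\author{Claude}
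\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang recently proved a transductive excess-risk bound that has the fixed-point
and confidence terms of the classical inductive bound, for all training and
test sizes. It rests on a Bernstein-type inequality for the test--train
supremum, which was derived from a modified log-Sobolev inequality and a
differential inequality in two parameters. We prove the concentration
inequality, the local-complexity bound, and the excess-risk bound from first
principles, under the same hypotheses and with smaller constants. The main
step takes about a page. We reveal the sample one index at a time and keep a
quadratic correction for each unrevealed index \emph{inside} the supremum.
Each correction pays for the conditional variance of one step, so the random
variance never needs a concentration bound of its own. The proof uses no
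entropy, no differential inequality, and no previously known concentration
theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In transductive learning, a fixed sample is split at random into $m$ training
points and $u$ test points, and a predictor is judged by its loss on the test
points. The benchmark for its analysis comes from inductive learning. For $s$
independent observations, local Rademacher complexity~\citep{BBM} shows under a
Bernstein condition that an empirical risk minimizer $\hat f$ satisfies, with
probability at least $1-e^{-x}$,
\begin{equation}
\textsf{Excess Risk of }\hat f\le
\cO\Bigl(\textsf{Fixed Point}+\frac xs\Bigr).
\end{equation}

Tolstikhin, Blanchard, and Kloft~\citep{TBK} brought localization to the
transductive setting, with bounds that depend on the ratio of $u$ and $m$.
Yang obtained the inductive form when $u\gg m^2$ or
$m\gg u^2$~\citep{Yang25}, and then for all sizes with an extra logarithm in
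the confidence term~\citep{YangTLC}. The main theorem
of~\citep[Theorem~4.4]{Yang26} removes that logarithm: with probability at
least $1-3e^{-x}$,
\begin{equation}\label{eq:schematic}
\textsf{Excess Risk of }\hat f\le
\cO\Bigl(r_{u,m}+r^*+\frac{x}{\min\{u,m\}}\Bigr),
\end{equation}
where $r_{u,m}$ and $r^*$ are fixed points of local complexities.

The hard part of \eqref{eq:schematic} is a concentration inequality for
suprema under sampling without replacement~\citep[Theorem~4.1]{Yang26}.
Inequalities of the same type were proved earlier by Samson~\citep{Samson17}
and Polaczyk~\citep{Polaczyk}. All three proofs have two stages. A
log-Sobolev or transport inequality first controls the supremum in terms of a
random variance. That variance is again a supremum, and a further argument is
needed to control its fluctuations.

Our contribution is a proof that needs neither stage. For a uniform subset $S$
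containing at most half of the sample, and functions bounded by $1/4$, we show
directly that
\begin{equation}\label{eq:schematic-key}
\log\E\exp\Bigl(\sup_h\sum_{i\in S}h(i)\Bigr)
\le\E\sup_h\sum_{i\in S}\bigl(h(i)+2h(i)^2+4T_n(h)\bigr),
\end{equation}
where $T_n(h)$ is the full-sample mean of $h^2$. The formal statement is
Lemma~\ref{lem:key}. On the right the squares appear only under a plain
expectation, so Markov's inequality gives the concentration theorem at once.
A standard localization then gives \eqref{eq:schematic}.
Section~\ref{sec:comparison} compares the proofs and identifies the ideas that
we borrow.

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$ and $z_+=\max\{z,0\}$. For a function class
$\cH$ and $c\in\RR$, put $c\cH=\{ch:h\in\cH\}$ and $\cH^2=\{h^2:h\in\cH\}$.
All classes are nonempty, and all classes and functionals on them are
nonrandom. The probability spaces are finite, so measurability is automatic.

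\section{Problem Setup of Transductive Learning}
Fix integers $u,m\ge1$, put $n=u+m$ and $N=\min\{u,m\}$, and fix a sample
$((\mathbf x_i,y_i))_{i=1}^n$. The test set $Z$ is a uniform $u$-element subset
of $[n]$, and the training set is $\bar Z=[n]\setminus Z$. A predictor $f$
incurs the loss $\ell_f(i)=\ell(f(\mathbf x_i),y_i)$ at index $i$.

For $h\colon[n]\to\RR$, let $\cL_u(h)$, $\cL_m(h)$, and $\cL_n(h)$ be its
averages over $Z$, $\bar Z$, and $[n]$. Put
\[
T_n(h)=\cL_n(h^2),\qquad D(h)=\cL_u(h)-\cL_m(h).
\]
Since $n\cL_n=u\cL_u+m\cL_m$, we have
\begin{equation}\label{eq:split}
\cL_u(h)-\cL_n(h)=\frac mnD(h),\qquad
\cL_n(h)-\cL_m(h)=\frac unD(h).
\end{equation}

\section{Summary of Main Results}
\subsection{Basic Definitions}
We use the definitions of~\citep{Yang26}. The test--train supremum of a
bounded class is $g(\cH,Z)=\sup_{h\in\cH}D(h)$.

\begin{definition}[Transductive complexity~\citep{Yang25}]
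For $p\in\{u,m\}$, let
\[
\fR_p^\pm(\cH)=\E\sup_{h\in\cH}\pm\bigl(\cL_p(h)-\cL_n(h)\bigr).
\]
We write $\cL_N$ and $\fR_N^+$ for $\cL_u$ and $\fR_u^+$ if $u\le m$, and for
$\cL_m$ and $\fR_m^+$ otherwise.
\end{definition}

\begin{definition}[Sub-root majorant]\label{def:majorant}
A nondecreasing $\psi\colon[0,\infty)\to[0,\infty)$ is \emph{sub-root} if
$\psi(r)/\sqrt r$ is nonincreasing for $r>0$~\citep{BBM}. Given
$\tT\colon\cH\to[0,\infty)$, put
$\cH(r)=\{h\in\cH:\tT(h)\le r\}\cup\{0\}$. A sub-root function $\psi$ with
fixed point $r_0=\psi(r_0)>0$ is a \emph{majorant} for $(\cH,\tT)$ if
\[
\max\bigl\{\fR_p^\eta(\cH(r)),\,\fR_p^\eta(\cH(r)^2)\bigr\}\le\psi(r)
\quad\text{for all }r\ge r_0,\ p\in\{u,m\},\ \eta\in\{+,-\}.
\]
\end{definition}
This is the complexity hypothesis of~\citep[Theorems~4.2 and~4.4]{Yang26}. It
is symmetric in the training and test sets.

\subsection{Main Results}
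Lemma~\ref{lem:key} gives concentration (Theorem~\ref{thm:conc}).
Concentration gives the local-complexity bound (Theorem~\ref{thm:local}),
which gives the excess-risk bound (Theorem~\ref{thm:risk}). These imply
Theorems~4.1, 4.2, and~4.4 of~\citep{Yang26}, respectively, including their
explicit constants. We check this after each statement.
Table~\ref{tab:proofs} shows what is saved in the concentration step. The
complete proofs are in Appendix~\ref{sec:proofs} and use only the elementary
facts in Appendix~\ref{sec:tools}.

\begin{table}[ht]
\caption{Proofs of Bernstein-type bounds for a supremum around its mean under
sampling without replacement.}
\label{tab:proofs}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.35\linewidth}>{\raggedright\arraybackslash}p{0.40\linewidth}@{}}
\hline
Proof & Starting point & Treatment of the random variance\\
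\hline
Samson~\citep{Samson17} & Weak transport--entropy inequality for permutations
& Second deviation bound and a union bound\\
Polaczyk~\citep{Polaczyk} & Modified log-Sobolev inequality for random
transpositions & Entropy duality and two Herbst arguments\\
Yang~\citep{Yang26} & Modified log-Sobolev inequality for the swap
walk~\citep{CGM} & Two-parameter Herbst argument along a characteristic
curve\\
This paper & $e^z\le1+z+z^2$ for $|z|\le1$ & Only its expectation appears\\
\hline
\end{tabular}
\end{table}

\section{Excess Risk Bounds for Generic Transductive Learning}
\subsection{Concentration Inequality for the Test--Train Process}

\begin{lemma}[Quadratic correction inside the supremum]\label{lem:key}
Let $S$ be a uniform $N$-element subset of $[n]$, where $1\le N\le n/2$. Let
$\cH$ be a class of functions $h\colon[n]\to[-1/4,1/4]$, and let
$a\colon\cH\to\RR$ be bounded. Put $v_h(i)=2h(i)^2+4T_n(h)$. Then
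\begin{equation}\label{eq:key}
\log\E\exp\Bigl(\sup_{h\in\cH}\Bigl[a(h)+\sum_{i\in S}h(i)\Bigr]\Bigr)
\le\E\sup_{h\in\cH}\Bigl[a(h)+\sum_{i\in S}\bigl(h(i)+v_h(i)\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{theorem}[Concentration of the test--train supremum]\label{thm:conc}
Let $H_0,r>0$, and suppose that $|h|\le H_0$ and $T_n(h)\le r$ for all
$h\in\cH$. Put $R=\fR_N^+(\cH^2)$. For every $x>0$ and $0<t\le1/(8H_0)$, with
probability at least $1-e^{-x}$,
\begin{equation}\label{eq:conc-linear}
g(\cH,Z)\le\E g(\cH,Z)+t(24r+8R)+\frac{x}{tN}.
\end{equation}
In particular, for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:conc}
g(\cH,Z)\le\E g(\cH,Z)+10\sqrt{\frac{rx}{N}}+3R+\frac{(8H_0+3)x}{N}.
\end{equation}
\end{theorem}
Theorem~4.1 of~\citep{Yang26} is \eqref{eq:conc} with the three coefficients
enlarged to $c_0$, $c_0/2$, and $16H_0+c_0/2$, where $c_0=\sqrt{219}>14$.

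\medskip\noindent\textbf{Proof roadmap for Theorem~\ref{thm:conc}.}
Begin with the right side of \eqref{eq:key}. Reveal the elements of $S$ in
random order, and delete the correction $v_h(i)$ when $i$ is revealed. One
transposition shows that the conditional variance of this step is at most the
expected value of $v_h(i)$ at the maximizing $h$. The deletion therefore pays
for the variance, and we obtain an exponential supermartingale. Applying the
lemma to the smaller of $Z$ and $\bar Z$ proves the theorem.

\subsection{Comparison with Earlier Proofs}
\label{sec:comparison}
The closest predecessor of~\citep[Theorem~4.1]{Yang26} that we know is due to
Polaczyk~\citep[Proposition~2.5]{Polaczyk}. For functions bounded by $1$ and
$W=\sup_h\sum_{i\in S}h(i)$, it states that, for $s\ge0$,
\[
\Pr[W\ge\E W+s]\le\exp\Bigl(-\min\Bigl\{\frac{s}{32},
\frac{s^2}{128\,\E\sup_h\sum_{i\in S}h(i)^2}\Bigr\}\Bigr).
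\]
Applied to the functions $h-\cL_n(h)$, this gives a bound of the same type as
\eqref{eq:conc}, with larger constants and with the squares of the centered
functions. Its proof is the shortest earlier one that we know. It takes as
input the modified log-Sobolev inequality for random
transpositions~\citep{GQ,BT}. One Herbst argument bounds the exponential moment
of the supremum of squares, entropy duality separates that supremum from $W$,
and a second Herbst argument finishes the proof.

Samson~\citep[Corollary~1.2 and the examples after it]{Samson17} treats suprema
of nonnegative permutation sums through a weak transport inequality. His
exponential bound also contains a quadratic correction. There it is subtracted
under the exponential, so its upper tail has to be bounded separately. The
short reduction to Bousquet's inequality in~\citep[Theorem~2]{TBK} is centered
at the mean for sampling \emph{with} replacement, and so does not give
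\eqref{eq:conc}.

The ingredients of our proof are classical. Revealing a permutation and
comparing conditional means by a transposition is Maurey's
method~\citep{Maurey79}. Compensating a martingale by its conditional variance
is the method of Freedman's inequality~\citep{Freedman}. Bounding the increment
of a supremum at its maximizer is standard~\citep{Ledoux}, and is used in all
three earlier proofs. Coordinatewise proofs of exponential inequalities that
involve a modified function go back to the infimum-convolution
method~\citep{Maurey91}, which Samson~\citep{Samson07} applied to suprema of
independent sums. Inequality \eqref{eq:key} is in that spirit. What we have not
seen elsewhere is the interpolation \eqref{eq:hybrid}, which lets the
elementary martingale method prove it. The localization in the next two
subsections follows~\citep{BBM,Yang26}, with shorter bookkeeping.

\subsection{Transductive Local-Complexity Bound}

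\begin{theorem}[Local-complexity bound]\label{thm:local}
Suppose that $|h|\le H_0$ and $T_n(h)\le\tT(h)$ for all $h\in\cH$, where
$H_0>0$, and that $(\cH,\tT)$ has a majorant with fixed point $r_0$. For every
$K\ge1$ and $x>0$, with probability at least $1-e^{-x}$, all $h\in\cH$ satisfy
\begin{equation}\label{eq:local}
\cL_u(h)-\cL_m(h)\le\max\Bigl\{\frac{\tT(h)}{K},\
900Kr_0+\frac{(900K+24H_0)x}{N}\Bigr\}.
\end{equation}
\end{theorem}
The bound in~\citep[Theorem~4.2]{Yang26} is $\tT(h)/K+c_1r_0+c_2x/N$, where
\begin{equation}\label{eq:old-constants}
c_1=8K(4+4c_0/7)^2>1152K,\qquad c_2=1752K+32H_0+c_0.
\end{equation}
It therefore follows from \eqref{eq:local}.

\medskip\noindent\textbf{Proof roadmap for Theorem~\ref{thm:local}.}
Shrink $\cH(4^kr)$ by the factor $4^{-k}$ and take the union over $k\ge0$. The
complexities of this union are bounded by a geometric series. One application
of \eqref{eq:conc-linear} completes the proof.

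\subsection{Excess Risk Bounds for Empirical Minimizers}
Let $\cF$ be a class of predictors with $0\le\ell_f\le L_0$ for all $f\in\cF$,
where $L_0>0$. Suppose that for every split we can choose minimizers
$\hat f_m$ of $\cL_m(\ell_f)$ and $\hat f_u$ of $\cL_u(\ell_f)$ over $\cF$. The
excess risk is
$\cE(\hat f_m)=\cL_u(\ell_{\hat f_m})-\cL_u(\ell_{\hat f_u})$.

\begin{assumption}[{\citep[Assumption~1]{Yang26}}]\label{ass:main}
Some $f_n^*\in\cF$ minimizes $\cL_n(\ell_f)$ over $\cF$. For some $B>0$, the
excess losses $g_f=\ell_f-\ell_{f_n^*}$ satisfy $T_n(g_f)\le B\cL_n(g_f)$ for
all $f\in\cF$.
\end{assumption}
As in~\citep{Yang26}, put $\Delta_\cF^*=\{g_f:f\in\cF\}$ and
$\Delta_\cF=\{\ell_{f_1}-\ell_{f_2}:f_1,f_2\in\cF\}$, and for
$h\in\Delta_\cF$ let
\[
\tT_n(h)=\inf\bigl\{2B\bigl(\cL_n(g_{f_1})+\cL_n(g_{f_2})\bigr):
f_1,f_2\in\cF,\ h=\ell_{f_1}-\ell_{f_2}\bigr\}.
\]

\begin{theorem}[Generic excess-risk bound]\label{thm:risk}
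In this setting, suppose that Assumption~\ref{ass:main} holds and that
$(\Delta_\cF^*,B\cL_n)$ has a majorant with fixed point $r^*$. Put
$c_\Delta=900\max\{1,B\}+24L_0$, and let $x>0$.
\begin{itemize}
\item[(a)] With probability at least $1-2e^{-x}$, we have
$\cE(\hat f_m)\le2c_\Delta(r^*+x/N)$.
\item[(b)] Suppose also that $(\Delta_\cF,\tT_n)$ has a majorant with fixed
point $r_{u,m}$, and fix $K_0\ge1$. With probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:risk}
\cE(\hat f_m)\le\max\Bigl\{\frac{2Bc_\Delta}{K_0}\Bigl(r^*+\frac xN\Bigr),\
900K_0r_{u,m}+\frac{(900K_0+24L_0)x}{N}\Bigr\}.
\end{equation}
\end{itemize}
\end{theorem}
Take $c_1,c_2$ from \eqref{eq:old-constants} with $K=K_0$ and $H_0=L_0$. Then
\eqref{eq:risk} implies
\[
\cE(\hat f_m)\le c_1r_{u,m}+\frac{4Bc_\Delta r^*}{K_0}
+\Bigl(c_2+\frac{4Bc_\Delta}{K_0}\Bigr)\frac xN,
\]
which is~\citep[Theorem~4.4]{Yang26}. The value of $c_\Delta$ constructed there
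exceeds $3504\max\{1,B\}+32L_0$, so it is larger than ours. Part~(a) shows in
addition that $r_{u,m}$ can be dropped from \eqref{eq:schematic}.

\medskip\noindent\textbf{Proof roadmap for Theorem~\ref{thm:risk}.}
Apply Theorem~\ref{thm:local} to the excess losses in both directions. At the
two empirical minimizers, optimality rules out the first term of the maximum
in \eqref{eq:local}, and (a) follows. A third application, to $\Delta_\cF$,
gives (b).

\section{Applications}
The bounds for realizable VC classes and for kernel learning
in~\citep[Theorems~5.1 and~5.2]{Yang26} use concentration over the random split
only through Theorems~4.2 and~4.4 of that paper. Theorems~\ref{thm:local}
and~\ref{thm:risk} can be substituted for them without other changes. The
fixed-point estimates for those two models are separate calculations, and we
do not repeat them.

\section{Conclusion}
Placing the variance correction inside the supremum reduces Bernstein-type
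concentration under sampling without replacement to a one-step supermartingale
estimate. This gives an elementary and self-contained proof of the generic
transductive bounds of~\citep{Yang26} at their full strength.

\appendix

\section{Mathematical Tools}
\label{sec:tools}
Let $X$ be a bounded random variable and $X'$ an independent copy. By symmetry,
\begin{equation}\label{eq:var}
\Var X=\tfrac12\E(X-X')^2=\E(X-X')_+^2.
\end{equation}
For $|z|\le1$ we have $e^z\le1+z+z^2$, because $\sum_{k\ge2}1/k!<1$. Taking
$z=X-\E X$ and using $\log(1+y)\le y$ gives
\begin{equation}\label{eq:mgf}
\log\E e^X\le\E X+\Var X\qquad\text{whenever }|X-\E X|\le1.
\end{equation}

\section{Detailed Proofs}
\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:conc}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume that $\cH$ is finite. Indeed, for each of the finitely many
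values of $S$, keep one function that comes within $\delta$ of the supremum on
the left of \eqref{eq:key}. This lowers the left side by at most $\delta$ and
does not raise the right side, and $\delta>0$ is arbitrary.

\smallskip\noindent\textit{Step 1. Interpolate between the two sides.}
Let $\pi$ be a uniform permutation of $[n]$, and take
$S=\{\pi_1,\ldots,\pi_N\}$. For $0\le k\le N$, write $\E_k$ for expectation
given $\pi_1,\ldots,\pi_k$, and put
\begin{equation}\label{eq:hybrid}
A_k(h,\pi)=a(h)+\sum_{l=1}^Nh(\pi_l)+\sum_{l=k+1}^Nv_h(\pi_l),
\qquad M_k=\E_k\max_{h\in\cH}A_k(h,\pi).
\end{equation}
Then \eqref{eq:key} says that $\E e^{M_N}\le e^{M_0}$. It suffices to prove
$\E_{k-1}e^{M_k}\le e^{M_{k-1}}$ for $1\le k\le N$.

Fix $k$ and the values $\pi_1,\ldots,\pi_{k-1}$. The index $\pi_k$ is uniform
on the set $I$ of unused indices, and $|I|=n-k+1\ge n/2$. Write
$M_k=\mu(\pi_k)$, and for each $\pi$ choose a maximizer $h_\pi$ of
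$A_k(\cdot,\pi)$.

\smallskip\noindent\textit{Step 2. Bound the variance of one step.}
Let $i,j\in I$ be distinct. Exchanging the values $i$ and $j$ preserves the
fixed prefix and defines a bijection $\pi\mapsto\pi'$ from $\{\pi_k=i\}$ onto
$\{\pi_k=j\}$. For $\pi_k=i$ and every $h$,
\[
A_k(h,\pi)-A_k(h,\pi')=
\begin{cases}
h(i)-h(j),& j\in\{\pi_{N+1},\ldots,\pi_n\},\\
2h(j)^2-2h(i)^2,& j\in\{\pi_{k+1},\ldots,\pi_N\}.
\end{cases}
\]
Both expressions are at most $|h(i)-h(j)|$, since $2|h(i)+h(j)|\le1$. Take
$h=h_\pi$, use $A_k(h_\pi,\pi')\le\max_hA_k(h,\pi')$, and average over $\pi$.
This gives
\begin{equation}\label{eq:increment}
\mu(i)-\mu(j)\le
\E_{k-1}\bigl[\,|h_\pi(i)-h_\pi(j)|\bigm|\pi_k=i\bigr]\le\frac12.
\end{equation}
By \eqref{eq:var}, \eqref{eq:increment}, and Jensen's inequality, the
conditional variance of $M_k$ satisfies
\begin{align*}
\Var_{k-1}M_k=\frac1{|I|^2}\sum_{i,j\in I}\bigl(\mu(i)-\mu(j)\bigr)_+^2
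&\le\E_{k-1}\frac1{|I|}\sum_{j\in I}\bigl(h_\pi(\pi_k)-h_\pi(j)\bigr)^2\\
&\le\E_{k-1}\Bigl[2h_\pi(\pi_k)^2+\frac{2n}{|I|}T_n(h_\pi)\Bigr]
\le\E_{k-1}v_{h_\pi}(\pi_k).
\end{align*}

\smallskip\noindent\textit{Step 3. Absorb the variance into the supremum.}
By \eqref{eq:increment}, $|M_k-\E_{k-1}M_k|\le1/2$. Hence \eqref{eq:mgf} and
Step~2 give
\[
\log\E_{k-1}e^{M_k}
\le\E_{k-1}\bigl[A_k(h_\pi,\pi)+v_{h_\pi}(\pi_k)\bigr]
=\E_{k-1}A_{k-1}(h_\pi,\pi)\le M_{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Put $(S,\rho)=(Z,n/m)$ if $u\le m$, and $(S,\rho)=(\bar Z,-n/u)$ otherwise.
Then $|\rho|\le2$, and $D(h)=\rho(\cL_N(h)-\cL_n(h))$ by \eqref{eq:split}.
Apply Lemma~\ref{lem:key} to the class $t\rho\cH$, which is bounded by $1/4$,
with $a=-N\cL_n$. The supremum on the left of \eqref{eq:key} equals
$tNg(\cH,Z)$. The correction on the right satisfies
\[
\sum_{i\in S}v_{t\rho h}(i)
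\le t^2N\bigl(8\cL_N(h^2)+16T_n(h)\bigr)
\le t^2N\bigl(8(\cL_N(h^2)-\cL_n(h^2))+24r\bigr).
\]
With $V=24r+8R$, it follows that
\[
\log\E e^{tNg(\cH,Z)}\le tN\,\E g(\cH,Z)+t^2NV,
\]
and Markov's inequality gives \eqref{eq:conc-linear}.

We have $R\ge0$, since $R$ is the expected supremum of centered variables.
Choosing $1/t=8H_0+\sqrt{NV/x}$ gives
\[
tV+\frac{x}{tN}\le2\sqrt{\frac{Vx}{N}}+\frac{8H_0x}{N}
\le10\sqrt{\frac{rx}{N}}+6\sqrt{\frac{Rx}{N}}+\frac{8H_0x}{N}.
\]
Since $6\sqrt{Rx/N}\le3R+3x/N$, this proves \eqref{eq:conc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Let $\psi$ be the majorant, and put
\[
\eps=900Kr_0+\frac{(900K+24H_0)x}{N},\qquad r=4K\eps,\qquad
\cG=\bigcup_{k\ge0}4^{-k}\cH(4^kr).
\]
Every $f\in\cG$ satisfies $|f|\le H_0$ and $T_n(f)\le r$.

\smallskip\noindent\textit{Step 1. Bound the complexities of $\cG$.}
Since $r_0\le\eps/(900K)\le r$, the sub-root property gives
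$\psi(4^kr)\le2^k\sqrt{rr_0}\le2^k\eps/15$. Each class in the union contains
$0$, so the supremum of a linear functional over the union is at most the sum
of its suprema over the classes. The same holds for
$\cG^2=\bigcup_k16^{-k}\cH(4^kr)^2$. Thus, for all $p$ and $\eta$,
\[
\max\bigl\{\fR_p^\eta(\cG),\fR_p^\eta(\cG^2)\bigr\}
\le\sum_{k\ge0}4^{-k}\psi(4^kr)\le\frac{2\eps}{15}.
\]
In particular, $\E g(\cG,Z)\le\fR_u^+(\cG)+\fR_m^-(\cG)\le4\eps/15$.

\smallskip\noindent\textit{Step 2. Apply concentration and rescale.}
Take $1/t=300K+8H_0$. Then $8t\le1/2$, $24tr\le\eps/3$, and
$x/(tN)\le\eps/3$. By \eqref{eq:conc-linear}, with probability at least
$1-e^{-x}$,
\[
g(\cG,Z)\le\frac{4\eps}{15}+\frac\eps3+\frac{\eps}{15}+\frac\eps3=\eps.
\]
On this event, let $h\in\cH$, and let $k\ge0$ be least with $\tT(h)\le4^kr$.
Then $4^{-k}h\in\cG$, so $D(h)\le4^k\eps$. If $k=0$, this bound is $\eps$. If
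$k\ge1$, it equals $4^{k-1}r/K$, which is less than $\tT(h)/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Put $\eps=c_\Delta(r^*+x/N)$, $h_m=g_{\hat f_m}$, and $h_u=g_{\hat f_u}$. All
functions in $\Delta_\cF^*$ and $\Delta_\cF$ are bounded by $L_0$ in absolute
value.

\smallskip\noindent\textit{Step 1. Prove (a).}
Apply Theorem~\ref{thm:local} to $(\Delta_\cF^*,B\cL_n)$ with
$K=\max\{1,B\}$, once as stated and once with the training and test sets
exchanged. With probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:two-sided}
|D(h)|\le\max\{\cL_n(h),\eps\}\qquad\text{for all }h\in\Delta_\cF^*.
\end{equation}
Optimality gives $\cL_m(h_m)\le0$ and $\cL_u(h_u)\le0$, so \eqref{eq:split}
yields
\begin{equation}\label{eq:optimal}
\cL_n(h_m)\le\frac un|D(h_m)|,\qquad\cL_n(h_u)\le\frac mn|D(h_u)|.
\end{equation}
Both fractions are less than $1$, so \eqref{eq:two-sided} forces
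$|D(h_m)|\le\eps$ and $|D(h_u)|\le\eps$. Optimality of $\hat f_m$ also gives
$\cL_m(h_m-h_u)\le0$. Therefore
\begin{equation}\label{eq:excess}
\cE(\hat f_m)=\cL_u(h_m-h_u)\le D(h_m-h_u)\le2\eps.
\end{equation}

\smallskip\noindent\textit{Step 2. Prove (b).}
If $h=\ell_{f_1}-\ell_{f_2}=g_{f_1}-g_{f_2}$, then
Assumption~\ref{ass:main} gives
\[
T_n(h)\le2T_n(g_{f_1})+2T_n(g_{f_2})
\le2B\bigl(\cL_n(g_{f_1})+\cL_n(g_{f_2})\bigr).
\]
Hence $T_n\le\tT_n$ on $\Delta_\cF$, and Theorem~\ref{thm:local} applies to
$(\Delta_\cF,\tT_n)$ with $K=K_0$. Its conclusion and \eqref{eq:two-sided} hold
together with probability at least $1-3e^{-x}$. On that event,
\eqref{eq:optimal} gives
\[
\tT_n(h_m-h_u)\le2B\bigl(\cL_n(h_m)+\cL_n(h_u)\bigr)\le2B\eps.
\]
Bounding $D(h_m-h_u)$ in \eqref{eq:excess} by \eqref{eq:local} now proves
\eqref{eq:risk}.
\end{proof}

\end{document}
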